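# SHARP ITERATION COUNTS IN FIXED DIMENSION FOR CUTTING PLANE ALGORITHMS WITH LINE SEARCH AND WITH NONTANGENTIAL CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lawphongpanich and Hearn proved the convergence of three cutting plane algorithms for maximin problems: the basic algorithm, one accelerated by a line search, and one with nontangential cuts. This paper determines their worst cases in each fixed dimension $m\ge2$, for bounded slopes and iterates, when any initial cut and any optimal master solution may be used. The numbers of iterations with relative gap at least $\varepsilon$ are of exact order $\varepsilon^{-(m-1)/2}$, $\varepsilon^{-m/2}$ and $\varepsilon^{-(m+1)/2}$, respectively. Thus an exact line search makes the worst case strictly worse, even with Pareto optimal cuts. The reason is that it can reproduce any finite run of the nontangential algorithm in one dimension less. For $m=2$, the order $1/\varepsilon$ is attained without ties in the master problem, on a problem that the basic algorithm solves in three iterations. Two simple safeguards restore the basic exponent.

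## 1. INTRODUCTION

The cutting plane algorithm of Cheney and Goldstein (1959) and Kelley (1960) can be slow, and several authors have moved its cut away from the master solution. Hearn and Lawphongpanich (1989) place the cut by a line search, and the in-out method of Ben-Ameur and Neto (2007) is closely related. Lawphongpanich and Hearn (1991), hereafter LH, combine the line search with the Pareto optimal cuts of Magnanti and Wong (1981). For difficult subproblems, they propose nontangential cuts, which include those of Zuhovickii et al. (1969) and Nguyen and Dupuis (1984) for variational inequalities. LH prove convergence and report savings of 40% to 70% from the line search, but give no rates.

More is known about the basic algorithm. Nesterov (2004, Section 3.3.2) gives an example requiring exponentially many iterations in the dimension $m$. Lan (2022) proves an $O(\varepsilon^{-m})$ upper bound, and Zhang and Sun (2022) obtain a lower bound of order $\varepsilon^{-(m/2-1)}$ for a convex multistage version. The exponent $(m-1)/2$ is familiar from adaptive polyhedral approximation (see Kamenev, 1992, and Ararat et al., 2023). None of these results distinguishes among the strategies of LH.

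This paper shows that the strategies have three different exponents. For fixed $m\ge 2$, under the conventions of Section 2, the worst cases are as follows.

| Algorithm | Iterations with relative gap at least $\varepsilon$ |
|---|---|
| Basic (CP) | $\Theta(\varepsilon^{-(m-1)/2})$ |
| Line search (CPLS) | $\Theta(\varepsilon^{-m/2})$ |
| Nontangential (NTCP) | $\Theta(\varepsilon^{-(m+1)/2})$ |

The first row is the baseline. To our knowledge, the other two are new, as is the simulation theorem that connects them. The lower bounds use ties in the master problem, except that for CPLS with $m=2$.

Section 2 states the algorithms, and Section 3 proves the upper bounds. Section 4 gives the matching examples and the safeguards, and Section 5 concludes.

## 2. THE MAXIMIN PROBLEM AND THREE ALGORITHMS

Let $U\subseteq R^m$ be closed and convex, let $X$ be compact and convex, and let $f$ and $g$ be continuous on $X$. The problem is
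$$w^*=\max_{u\in U}L(u),\qquad L(u)=\min_{x\in X}\{f(x)+ug(x)\}.$$
A *cut* is a function $u\mapsto f(x)+ug(x)$ with $x\in X$. Every cut is at least $L$, and it is *active* at $u$ if it equals $L$ there.

When $X$ is a simplex and $f,g$ are linear, $L$ is the minimum of finitely many affine *pieces*, which can be prescribed freely. Such a problem is called *polyhedral*. With $U=R^m_+$, it is the Lagrangian dual of a linear program.

**The Three Algorithms**

**Step 0:** Choose a cut $\ell_0$, defined by some $x^0\in X$, and set $k=1$.

**Step 1:** Let $u^k$ maximize $\min_{j<k}\ell_j$ over $U$, with value $w^k$. This is the master problem. CP and CPLS stop if $w^k=L(u^k)$, and NTCP stops if $w^k=w^*$.

**Step 2:** Choose a cut $\ell_k$ as follows, increase $k$ by one, and return to Step 1.

- CP: Set $v^k=u^k$, and let $\ell_k$ be active at $v^k$.
- CPLS: If $k=1$, proceed as in CP. Otherwise, let $t_{\max}$ maximize $L(v^{k-1}+t(u^k-v^{k-1}))$ over feasible $t\ge0$. Choose $t^k\neq0$ between $t_{\max}$ and $1$, and set $v^k=v^{k-1}+t^k(u^k-v^{k-1})$. Choose $\ell_k$ so that
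$$\ell_k(u^k)\le \ell_k(v^k)=L(v^k).\tag{1}$$
- NTCP: Choose any cut with $\ell_k(u^k)\le w^*$.

CP is the case $t^k=1$ of CPLS. In all three algorithms,
$$\ell_k(u^k)\le w^*\le w^k\le\ell_j(u^k)\qquad(j<k).\tag{2}$$

LH describe two ways to implement CPLS. The *exact rule* takes $t^k=t_{\max}$ and selects, among the cuts active at $v^k$, one that is smallest at $u^k$. This cut satisfies (1), and it is Pareto optimal if the selection is unique (their Theorems 6 and 7). The *perturbed rule* takes $t^k=t_{\max}+\tau$ when $t_{\max}\le1$, and $t^k=t_{\max}-\tau$ otherwise, for a small $\tau>0$.

The *gap* is $\Delta_k=w^k-L(v^k)$ for CP and CPLS, and $\Delta_k=w^k-w^*$ for NTCP. We assume that $|g|\le G$ on $X$, and that the iterates and some maximizer $u^*$ lie in a set of diameter at most $D$. Norms are Euclidean.

For an algorithm A, let $N_{\rm A}(\varepsilon)$ be the supremum of the number of iterations $k\ge2$ with $\Delta_k\ge\varepsilon GD$. The supremum is over all problems in dimension $m$ and all choices permitted by Steps 0–2.

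## 3. UPPER BOUNDS ON THE NUMBER OF CUTS

Two lemmas on affine functions are needed. In both, $k$ ranges over a set of positive integers, $R\ge1$, and $C$ denotes constants depending only on $d$ and $R$. The first lemma is a cap-volume argument of the kind used by Kamenev (1992).

**Lemma 1:** Let $d\ge0$ and $b_k(y)=\alpha_ky+\beta_k$ on $R^d$. Suppose that $|\alpha_k|,|\beta_k|,|y_k|\le R$, that $0<\eta_k\le R$, and that $b_j(y_k)\ge b_k(y_k)+\eta_k$ for $j<k$. Then $\sum_k\eta_k^{1+d/2}\le C$.

**Proof:** Put $p_k=(\alpha_k,\beta_k)$, $\nu_k=(y_k,1)/|(y_k,1)|$ and $\delta_k=\eta_k/(2R)\le1/2$. Then $\nu_k(p_j-p_k)\ge\delta_k$ for $j<k$. Hence the cap
$$\{z\in R^{d+1}:|z-p_k|\le1,\ \nu_k(z-p_k)<-1+\delta_k\}$$
misses the unit ball about each earlier $p_j$. The caps are therefore disjoint, and they lie in a ball of radius $2R+1$. The $k$th cap contains the interior of a cone with height $\delta_k$ and base radius $\sqrt{\delta_k}$. Adding the volumes proves the lemma. □

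The exponent improves when each function is nearly the lowest one somewhere and is also lower than its predecessors along a segment. The grouping below adapts the idea of Dudley (1974), using the parametrization of Minty (1962).

**Lemma 2:** Let $d\ge1$, and let $b_k$ be affine on $R^d$ with gradient $\alpha_k$. Suppose that $|\alpha_k|,|y_k|,|z_k|\le R$, that $0<\eta_k\le R$, and that

(a) $b_j(y_k)\ge b_k(y_k)-R\eta_k$ for all $j$ and $k$;

(b) for $j<k$, $b_j\ge b_k+\eta_k$ on the segment $I_k$ joining $(y_k+z_k)/2$ to $z_k$.

Then $\sum_k\eta_k^{(d+1)/2}\le C$. If $z_k=y_k$ for all $k$, then, for every $\eta>0$, at most $C\eta^{-d/2}$ indices have $\eta_k\ge\eta$.

**Proof:** Put $r_k=\max\{|z_k-y_k|,\sqrt{\eta_k}\}\le2R$. For each $r\in\{2R,R,R/2,\dots\}$, consider the indices with $r/2<r_k\le r$. Group them according to the cube, in a grid of side $r$, that contains $y_k-\alpha_k$. There are at most $Cr^{-d}$ groups.

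Let $j$ and $k$ belong to one group. By (a),
$$(b_j-b_k)(y_k)\ge-Rr^2,\qquad (b_j-b_k)(y_j)\le Rr^2.\tag{3}$$
Subtracting gives $(\alpha_j-\alpha_k)(y_j-y_k)\le2Rr^2$. Since $|(y_j-\alpha_j)-(y_k-\alpha_k)|^2\le dr^2$, it follows that
$$|y_j-y_k|^2+|\alpha_j-\alpha_k|^2\le(d+4R)r^2.\tag{4}$$

Fix a member $i$ of the group, and define
$$\tilde b_k(y)=r^{-2}(b_k-b_i)(y_i+ry),\qquad \tilde I_k=(I_k-y_i)/r.$$
By (3) and (4), the coefficients of $\tilde b_k$ and the points of $\tilde I_k$ are bounded by $C$. Condition (b) holds for these functions and segments, with margin $\eta_k/r^2\le1$.

Members with $r_k=\sqrt{\eta_k}$ have margin greater than $1/4$. By Lemma 1, there are at most $C$ of them.

For every other member, $\tilde I_k$ is longer than $1/4$. It therefore meets a hyperplane on which one coordinate equals an integer multiple of $1/(4d)$. At most $C$ such hyperplanes meet the region containing the segments. Assign each member to a hyperplane that its segment meets, and apply Lemma 1 within each hyperplane, in dimension $d-1$.

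The two cases together give $\sum(\eta_k/r^2)^{(d+1)/2}\le C$ for the group. All groups at scale $r$ thus contribute at most $Cr^{-d}r^{d+1}=Cr$ to $\sum\eta_k^{(d+1)/2}$. Summing over $r$ proves the first assertion.

If $z_k=y_k$ for all $k$, every group has at most $C$ members. Summing $Cr^{-d}$ over the scales $r\ge\sqrt\eta$ proves the second assertion. □

For $0<\theta\le1$, call iteration $k$ of CPLS *$\theta$-deep* if
$$\ell_j(v^k)\ge L(v^k)+\theta\Delta_k\qquad\text{for all }j<k.$$
Every iteration of CP is $1$-deep.

**Theorem 3:** Let $m\ge2$, and consider the iterations $k\ge2$ that generate a cut.

(i) Every run of NTCP satisfies $\sum_k\Delta_k^{(m+1)/2}\le C_m(GD)^{(m+1)/2}$.

(ii) Every run of CPLS satisfies $\sum_k\Delta_k^{m/2}\le C_m(GD)^{m/2}$.

(iii) For every $\varepsilon>0$, at most $C_{m,\theta}\,\varepsilon^{-(m-1)/2}$ iterations of CPLS are $\theta$-deep and have $\Delta_k\ge\varepsilon GD$.

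These bounds remain valid if further cuts are added to the master problem.

**Proof:** Only (2) will be used about the master problem, which accounts for the last statement. Normalize so that $u^*=0$, $w^*=0$ and $G=D=1$. Let $g^k$ be the gradient of $\ell_k$.

For $k\ge1$ we have $\ell_k(0)\ge0\ge\ell_k(u^k)$, and so $0\le\ell_k(0)\le|g^k|$. Consequently, $w^k\le\ell_j(u^k)\le2|g^j|$ for $1\le j<k$. For CPLS, we also have $-L(v^k)=-\ell_k(v^k)\le|g^k|$. In every case,
$$\Delta_k\le2|g^j|+|g^k|\qquad(1\le j<k).\tag{5}$$

We first divide the iterations $k\ge1$ into classes. Take $\rho=7/8$ for (i) and (ii), and $\rho=1-\theta/2$ for (iii). Put $c_k=\max_i|g^k_i|$. If $c_k>0$, the class of $k$ is determined by three items: the first coordinate attaining this maximum, its sign, and the number $\gamma\in\{1,\rho,\rho^2,\dots\}$ with $\rho\gamma<c_k\le\gamma$. There are at most $2m$ classes for each $\gamma$. The iterations with $c_k=0$ form one more class, with $\gamma=0$.

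List the first members of the classes in order of occurrence, and apply (5) to consecutive entries. For each fixed $p>0$, the sum of $\Delta_k^p$ over this list, omitting $k=1$, is bounded by a constant multiple of $\sum_\gamma\gamma^p$. Hence these iterations satisfy all three bounds. Discard them, together with the iterations that have $\Delta_k=0$. By (5), every remaining iteration has $0<\Delta_k\le3\sqrt m\,\gamma$.

Now fix a class with distinguished coordinate $i$, and let $u'$ denote $u$ with that coordinate deleted. Then
$$\ell_k(u)/c_k=\pm u_i+b_k(u'),$$
with the same sign throughout the class. The gradient and constant term of $b_k$ are bounded by $\sqrt m$. For members $j$ and $k$, and any $u$ with $\ell_k(u)\le0$,
$$\begin{aligned}
b_j(u')-b_k(u')&=\frac1{c_j}\Big[\ell_j(u)-\ell_k(u)+\Big(1-\frac{c_j}{c_k}\Big)\ell_k(u)\Big]\\
&\ge\frac1{c_j}\big[\ell_j(u)-\ell_k(u)-(1-\rho)|\ell_k(u)|\big].
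\end{aligned}\tag{6}$$

For (i), inequality (2) gives $b_j-b_k\ge\Delta_k/\gamma$ at $(u^k)'$ when $j<k$. Lemma 1, with $d=m-1$, bounds the sum over the class by $C_m\gamma^{(m+1)/2}$. Summing over the classes proves (i).

For (ii), put $\delta=w^k-\ell_k(u^k)$, which is at least $\Delta_k$ by (1). Let $q(\xi)=v^k+\xi(u^k-v^k)$ and $\bar\xi=\Delta_k/\delta\le1$. For $j<k$, the function $\ell_j-\ell_k$ is nonnegative at $v^k$ and at least $\delta$ at $u^k$. Moreover,
$$\ell_k(q(\xi))=L(v^k)-\xi(\delta-\Delta_k),\qquad-\Delta_k\le L(v^k)\le0.$$
At $q(\xi)$ with $\bar\xi/2\le\xi\le\bar\xi$, we therefore have $\ell_j-\ell_k\ge\Delta_k/2$ and $-2\Delta_k\le\ell_k\le0$. By (6),
$$b_j-b_k\ge\eta_k:=\Delta_k/(4\gamma)$$
at the corresponding points $q(\xi)'$.

At $(v^k)'$, inequality (6) gives $b_j-b_k\ge-\Delta_k/(7\gamma)\ge-\eta_k$ for every member $j$, earlier or later. Lemma 2 thus applies with $d=m-1$, $y_k=(v^k)'$ and $z_k=q(\bar\xi)'$. It bounds the sum over the class by $C_m\gamma^{m/2}$. Summing over the classes proves (ii).

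For (iii), keep only the $\theta$-deep members. Put $y_k=z_k=(v^k)'$ and $\eta_k=\theta\Delta_k/(2\gamma)$. At $y_k$, inequality (6) gives $b_j-b_k\ge\eta_k$ for $j<k$, and $b_j-b_k\ge-2\eta_k$ for all $j$. By Lemma 2, at most $C_{m,\theta}(\gamma/\varepsilon)^{(m-1)/2}$ of these members have $\Delta_k\ge\varepsilon$. The sum over the classes converges because $m\ge2$. □

The algorithm of LH for a continuous, strongly monotone variational inequality on a compact convex set is an instance of NTCP with $w^*=0$. Its master values are nonincreasing. Part (i) therefore gives $w^k=o(k^{-2/(m+1)})$ on every infinite run, whichever of their rules generates the cuts.

## 4. WORST CASES OF THE STRATEGIES FOR GENERATING CUTS

Throughout this section, $s(u)$ is the sum of the coordinates of $u$, and $\Sigma=\{u\ge0:s(u)=1\}$.

### 4.1 Easy Subproblems

We begin with an explicit example in two variables. For an integer $N\ge2$, put $\sigma_j=(j-1)/(4N)$. On $U=R^2_+$, take the pieces
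$$h_0=3-2u_1-u_2,\qquad h_1=u_1+2u_2,$$
$$h_k=h_1+4Nu_1-4\sum_{j=2}^k\big(s(u)-\sigma_j\big)\qquad(2\le k\le N).$$
The initial cut is $h_0$. It satisfies the condition $g(x^0)<0$ that LH require for Lagrangian duals.

**Theorem 4:** On this problem, CP stops at iteration 3. CPLS, with the exact rule or with the perturbed rule and $\tau<1/(4N)$, stops at iteration $N+1$, and
$$w^*-L(v^k)>\tfrac12\qquad(1\le k\le N).$$
In these runs, every master solution, line maximizer and selected cut is unique. One may take $GD=8N$.

**Proof:** For $2\le k\le N+1$, define
$$a_k=\frac1N\sum_{j=2}^{k-1}(1-\sigma_j),\qquad z^k=(a_k,1-a_k).$$
Then $0=a_2<\dots<a_{N+1}<1$. On $\Sigma$, we have $h_0=h_1=2-u_1$, and $h_k=h_1+4N(u_1-a_{k+1})$ for $k\ge2$.

We claim that a master problem containing $h_0,h_1,h_{k-1}$, and no piece of index above $k-1$, has the unique solution $z^k$, with value $2-a_k$. All its pieces are at least $2-a_k$ at $z^k$, with equality for the named ones.

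For $k=2$, the claim follows from the identity $\frac23h_0+\frac13h_1=2-u_1$, which forces $u_1=0$ and $h_0=h_1$ at a maximizer. For $k\ge3$, use the weights
$$\pi_0=\tfrac13\Big(2-\frac{k-2}N\Big),\qquad\pi_{k-1}=\frac1{4N},\qquad\pi_1=1-\pi_0-\pi_{k-1}.$$
They are positive, and the weighted sum of the three gradients is zero. Since these gradients span the plane, the claim follows. In particular, $w^*=2-a_{N+1}>1$.

Both algorithms begin with $u^1=0$, where only $h_1$ is active, and then find $u^2=z^2$. Only $h_N$ is active at $z^2$. CP adds it, obtains $u^3=z^{N+1}$, and stops.

For CPLS, let $\tau=0$ represent the exact rule. We show by induction that, for $1\le k\le N$,
$$\ell_k=h_k,\qquad\sigma_k\le s(v^k)<\sigma_{k+1},\qquad L(v^k)\ge-4(k-1)\tau.$$
This holds for $k=1$. Suppose it holds up to $k-1$, so that $u^k=z^k$, and consider the segment from $v^{k-1}$ to $z^k$.

On this segment $h_1\le h_0$. Also $h_{k-1}\le h_1$, since this inequality holds at both ends. For $j\ge3$, we have $h_j-h_{j-1}=-4(s-\sigma_j)$. When $k=2$, this identity also holds for $j=2$, because $u_1=0$ on the segment. Thus $L=h_{k-1}$ until $s$ reaches $\sigma_k$, and $h_k$ is the only active piece while $\sigma_k<s<\sigma_{k+1}$.

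Wherever $s\le1/4$, we have $L\le h_1\le1/2$. As $h_{k-1}(z^k)=w^k>1$, the piece $h_{k-1}$ increases strictly along the segment. The piece $h_k$ decreases strictly, since
$$h_k(z^k)=w^k-4(1-\sigma_k)<-1<L(v^{k-1})\le h_k(v^{k-1}).$$
The line maximizer is therefore the point with $s=\sigma_k$, and
$$\sigma_k\le s(v^k)\le\sigma_k+\tau<\sigma_{k+1}.$$

If $\tau>0$, only $h_k$ is active at $v^k$. If $\tau=0$, the other active pieces are earlier ones. They are at least $w^k$ at $z^k$, so the exact rule selects $h_k$ uniquely. Finally,
$$L(v^k)=h_{k-1}(v^k)-4\big(s(v^k)-\sigma_k\big)\ge L(v^{k-1})-4\tau,$$
which completes the induction.

Since $s(v^k)<1/4$, we have $L(v^k)\le1/2<w^*-1/2$. Iteration $N+1$ has all the pieces and stops. Every gradient entry is at most $4N$ in absolute value, and all iterates lie in $\operatorname{conv}(\Sigma\cup\{0\})$. Hence $G=4\sqrt2N$ and $D=\sqrt2$ are valid. □

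For $k\ge2$, the piece $h_k$ equals
$$\frac{k(k-1)}{2N}+(4N+5-4k)u_1+(6-4k)u_2.$$
The subproblem thus amounts to minimizing a convex quadratic in one integer variable and comparing the result with $h_0$ and $h_1$. In this form the instance has $O(\log N)$ bits, and CPLS takes exponentially many iterations in its size.

### 4.2 Difficult Subproblems

A nontangential cut may remove only a thin cap from the set of master solutions. The next lemma arranges for this to happen many times.

**Lemma 5:** Let $\Sigma\subset R^{d+1}$, with $d\ge1$. There is $c_d>0$ with the following property. For $0<\varepsilon\le1$ and $2\le N\le c_d\varepsilon^{-(d+1)/2}$, there are affine functions $\lambda_1\equiv0,\lambda_2,\dots,\lambda_N$, with gradients of norm at most $1$, such that

(i) the polytopes $P_k=\{u\in\Sigma:\lambda_j(u)\ge0\text{ for }j<k\}$ are nonempty for $2\le k\le N+1$;

(ii) for $2\le k\le N$, some vertex $z^k$ of $P_k$ has $\lambda_k(z^k)=-2\varepsilon$.

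**Proof:** Let $o$ be the center of $\Sigma$. Given $P_k$ of positive $d$-dimensional volume, choose a vertex $z^k$ farthest from $o$. Put $r=|z^k-o|\le1$ and
$$\lambda_k(u)=r^{-1}(z^k-o)(z^k-u)-2\varepsilon.$$
Since $P_k$ lies in the ball of radius $r$ about $o$, the set $P_k\setminus P_{k+1}$ lies in a cylinder of height $2\varepsilon$ and radius $2\sqrt\varepsilon$. Its volume is at most $C_d\varepsilon^{(d+1)/2}$. For $c_d$ small enough, $N$ such removals leave positive volume. □

Here $\min_{j<k}\lambda_j$ has maximum $0$ on $\Sigma$, and its set of maximizers is $P_k$. Add the constant piece $-\varepsilon$ to the problem, so that $w^*=-\varepsilon$. Started from $\lambda_1$, NTCP may then visit $z^2,\dots,z^N$ and generate $\lambda_2,\dots,\lambda_N$. Its gap remains $\varepsilon$ throughout.

### 4.3 Line Search Reproduces Nontangential Cuts

Let $V$ be a compact convex subset of $H=\{u\in R^m:s(u)=1\}$, and let $\lambda_1,\dots,\lambda_N$ be affine on $H$. For $2\le k\le N$, let $z^k$ maximize $\min_{j<k}\lambda_j$ over $V$, with value $\omega_k$. Assume that, for some number $c$,
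$$\lambda_k(z^k)<c<\omega_k\qquad(2\le k\le N).\tag{7}$$

Any $N-1$ initial iterations of NTCP on $V$ that generate cuts have this form, with the indices shifted by one. Indeed, $c$ can be any number strictly between the maximin value and $\omega_N$.

**Theorem 6:** Assume (7), and let $\kappa>0$. There is a polyhedral problem on $U=\operatorname{conv}(V\cup\{0\})$ with pieces $h_0,\dots,h_N$, where $h_k=\lambda_k$ on $H$ for $k\ge1$, that has the following property. Start CPLS from $h_0$, using the exact rule or the perturbed rule with $\tau$ sufficiently small. It has a run in which, for $2\le k\le N$,

(i) the master problem has value $\omega_k$ and the same solutions as the corresponding problem on $V$;

(ii) $u^k=z^k$, the selected cut is uniquely $h_k$, and $L(v^k)\le c+\kappa$.

If $V=\Sigma$ and $\omega_2=\dots=\omega_N$, one may instead take $U=R^m_+$, with $g(x^0)<0$ and
$$G=\sqrt m\,\big(1+\max_j\max_\Sigma|\lambda_j-c|\big).$$

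**Proof:** Subtract $c$ from all the functions, so that $c=0$. Choose $0<\delta\le1$ with $\lambda_k(z^k)\le-\delta$ and $\omega_k\ge\delta$ for all $k$. Put $B=1+\max_j\max_V|\lambda_j|$, and choose $0<\zeta<\min\{\delta,\kappa\}/(8B)$. Define
$$r_k=\zeta^{N+1-k},\qquad\beta_1=0,\qquad\beta_k=\delta r_k/4\quad(k\ge2).$$
Then $2Br_{k-1}<\beta_k$ for $k\ge2$.

Let $h_0=\omega_2+1-s(u)$. For $k\ge1$, let $h_k$ be the affine function that equals $\lambda_k$ on $H$ and $\beta_k$ at the origin. On $U$, we have $h_0>0$, and $|h_k(u)-\beta_k|\le Bs(u)$ for $k\ge1$. It follows that $|L(u)|\le Bs(u)$ and that
$$s(u)\le r_{k-1}\quad\Longrightarrow\quad h_j(u)>h_1(u)\ \text{ for all }j\ge k.\tag{8}$$

Consider the master problem with cuts $h_0,\dots,h_{k-1}$, where $k\ge2$. At $u=sy$, with $y\in V$ and $0\le s<1$, its objective is at most $s\omega_k+(1-s)\beta_N<\omega_k$. On $V$, the cut $h_0=\omega_2\ge\lambda_1$ is redundant. This master problem therefore has the properties stated in (i).

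The first iteration gives $u^1=v^1=0$ and $\ell_1=h_1$. Suppose that $h_1,\dots,h_{k-1}$ have been generated and that $s(v^{k-1})\le r_{k-1}$. Choose $u^k=z^k$. The algorithm does not stop, by (7). Define
$$p(t)=v^{k-1}+t(z^k-v^{k-1}),\qquad\phi(t)=\min_{j<k}h_j(p(t))-h_k(p(t)).$$
The function $\phi$ is concave. By (8) and the bounds preceding it,
$$-2\beta_k\le\phi(0)<0,\qquad\phi(1)\ge2\delta.$$
Thus $\phi$ has exactly one zero $t^*$ in $[0,1]$, and it is positive on $(t^*,1]$. Concavity also gives $0<t^*\le\beta_k/\delta=r_k/4$.

Let $0\le\tau\le r_2/4$. For $0\le t\le t^*+\tau$, we have $s(p(t))\le r_{k-1}+t\le r_k$. By (8), no piece of index above $k$ is active at these points. Moreover, $|L(p(t))|\le B\zeta<\min\{\delta,\kappa\}$.

The active pieces at $p(t^*)$ are therefore $h_k$ and one or more earlier pieces. Each of the earlier ones is at least $\delta$ at $z^k$, and so increases strictly along the line. The piece $h_k$ is at most $-\delta$ at $z^k$, and so decreases strictly. Hence $t_{\max}=t^*$, and the exact rule selects $h_k$ uniquely. Under the perturbed rule, $\phi(t^*+\tau)>0$, so only $h_k$ is active at $v^k$. In both cases $s(v^k)\le r_k$ and $L(v^k)\le\kappa$, completing the induction.

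Finally, suppose that $V=\Sigma$ and all $\omega_k$ are equal. Points with $s(u)>1$ have $h_0(u)<\omega_2$, so enlarging $U$ to $R^m_+$ adds no master solutions. By concavity, it changes no line maximizer either. The gradient of $h_0$ is $(-1,\dots,-1)$. The gradient entries of $h_k$ are $\lambda_k(e_i)-\beta_k$, which are at most $B$ in absolute value. □

We can now prove the main result.

**Theorem 7:** For each fixed $m\ge2$, as $\varepsilon\to0$,
$$N_{\rm CP}(\varepsilon)=\Theta(\varepsilon^{-(m-1)/2}),\quad N_{\rm CPLS}(\varepsilon)=\Theta(\varepsilon^{-m/2}),\quad N_{\rm NTCP}(\varepsilon)=\Theta(\varepsilon^{-(m+1)/2}).$$
The lower bound for CPLS is attained by the exact rule on Lagrangian duals of linear programs, with $g(x^0)<0$ and vertex solutions of the master problems. It holds for the true error $w^*-L(v^k)$ as well as for the gap, in consecutive iterations from the start.

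**Proof:** The upper bounds follow from Theorem 3. In the examples below, $GD$ is bounded in terms of $m$, so rescaling $\varepsilon$ affects only the constants.

For NTCP, use the example following Lemma 5 with $d=m$, identifying the hyperplane of $\Sigma$ with $R^m$.

For CPLS, use Lemma 5 with $d=m-1$, which permits $N$ of order $\varepsilon^{-m/2}$. Apply Theorem 6 with $c=-\varepsilon$, $\kappa=\varepsilon/2$ and $U=R^m_+$. Every $\omega_k$ is zero and $L=0$ on $P_{N+1}$, so $w^*=0$. On the other hand, $L(v^k)\le-\varepsilon/2$ for $1\le k\le N$. Each $z^k$ is a vertex of the optimal face $P_k$. Iteration $N+1$ has all the pieces and stops. All iterates lie in $\operatorname{conv}(\Sigma\cup\{0\})$, so $D=\sqrt2$ is valid.

For CP, we use the standard device of separated caps, as in Nesterov (2004). Let $U$ be the unit ball. Choose unit vectors $z^1,\dots,z^N$ at mutual distances greater than $2\sqrt\varepsilon$, with $N$ of order $\varepsilon^{-(m-1)/2}$. Take the pieces $h_0\equiv0$ and $h_k=1-2\varepsilon-z^ku$, and start from $h_0$. Then $w^*=L(0)=0$ and $h_k(z^k)=-2\varepsilon$, while $h_j(z^k)>0$ for $j\notin\{0,k\}$. CP may therefore visit $z^1,\dots,z^N$, with gap $2\varepsilon$ at each. □

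### 4.4 Two Safeguards

CPLS solves the subproblem at $u^k$ for its stopping test, but discards the resulting cut. It also permits arbitrarily short steps. The larger exponent requires both features.

**Theorem 8:** Let $m\ge2$. In either of the following cases, CPLS has at most $C\varepsilon^{-(m-1)/2}$ iterations $k\ge2$ with $\Delta_k\ge\varepsilon GD$.

(i) A cut active at $u^k$ is retained along with $\ell_k$. Here $C$ depends only on $m$.

(ii) Every step satisfies $\tau\le t^k\le1$ for a fixed $\tau>0$. Here $C$ depends on $m$ and $\tau$.

**Proof:** In case (i), the method is CP with further cuts. Theorem 3(iii) bounds the number of iterations with $w^k-L(u^k)\ge\varepsilon GD$. This suffices, because (1) implies $L(v^k)\ge L(u^k)$.

In case (ii), for $j<k$,
$$\ell_j(v^k)\ge(1-t^k)L(v^{k-1})+t^kw^k\ge w^k-(1-\tau)\Delta_{k-1}.$$
If iteration $k$ is not $(\tau/2)$-deep, this yields $(1-\tau/2)\Delta_k<(1-\tau)\Delta_{k-1}$. Hence $\Delta_k\le(1-\tau/2)\Delta_{k-1}$.

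Let $K$ consist of iteration 2 and all later $(\tau/2)$-deep iterations. By (5) and Theorem 3(iii), at most $C\eta^{-(m-1)/2}$ members of $K$ have gap at least $\eta GD$, for every $\eta>0$.

Suppose an iteration with gap at least $\varepsilon GD$ comes $i\ge0$ places after the latest member of $K$. That member then has gap at least $\varepsilon(1-\tau/2)^{-i}GD$. The total number of such iterations is consequently at most
$$C\varepsilon^{-(m-1)/2}\sum_{i\ge0}(1-\tau/2)^{i(m-1)/2},$$
and the series converges. □

Part (ii) covers the perturbed rule with steps capped at one, $t^k=\min\{1,t_{\max}+\tau\}$. Hearn and Lawphongpanich introduced the perturbation as a heuristic for selecting a cut. For fixed $\tau$, this capped version has a better worst-case exponent than the exact rule.

## 5. CONCLUSION

This paper gives matching upper and lower bounds for the three algorithms of LH in every fixed dimension $m\ge2$, with arbitrary initial cuts and master solutions. Relative to the basic algorithm, an exact line search costs a factor of order $\varepsilon^{-1/2}$ in the worst case, and nontangential cuts cost a factor of order $\varepsilon^{-1}$. In particular, a cut can be tangential, Pareto optimal and generated at the best point of the search line, yet act on the master problem like an arbitrary nontangential cut in one dimension less. These worst-case results are consistent with the computational savings reported by LH. Retaining the discarded cut removes the loss without requiring another subproblem.

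The hard instances depend on $\varepsilon$, and those for CP and NTCP start from a constant cut. For $m\ge3$, we have not determined the worst case of CPLS when every master solution is unique. For variational inequalities, only the upper bound is proved.
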